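\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cX}{\overline{\mathcal X}}
\newcommand{\Le}{\mathcal L}
\newcommand{\mP}{\mathrm m_{\mathrm P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rP}{\mathrm P}
\newcommand{\rR}{\mathrm R}

\title[Reflected Schr\"odinger bridges from interior regularity]
{Reflected Schr\"odinger Bridges over Noncharacteristic Sub-Riemannian
Domains: a Proof from Interior Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

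\begin{document}

\begin{abstract}
We give a simpler proof of Adu's theorem on the optimal feedback for the
reflected sub-Riemannian Schr\"odinger problem. The hypotheses are the
original ones: smooth bracket-generating fields, a smooth bounded domain with
noncharacteristic boundary, and continuous positive marginal densities. The
original proof rests on Cattiaux's theory of smoothness and positivity of the
transition density up to the boundary, and on Fortet's theorem. We use
neither. Interior regularity and one explicit barrier bound the density below
by a multiple of the distance to the boundary. A parallelogram identity then
solves the Schr\"odinger system, and the feedback is identified in the
interior, where the process spends almost all its time.
\end{abstract}
\maketitle

\section{Introduction}
Steering a population of underactuated agents at least cost, without letting
them leave a bounded region, leads to a Schr\"odinger bridge problem for a
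degenerate diffusion with reflection. Adu posed this problem and identified
its optimal feedback \cite[Theorem~2.8]{Adu}. We give a simpler proof of that
theorem.

Let $\X=\{\xi>0\}\subset\R^d$ be a bounded domain (in particular, connected),
where $\xi\in C^\infty(\R^d)$ and $\nabla\xi\ne0$ on $\partial\X=\{\xi=0\}$.
Put $n=\nabla\xi/\|\nabla\xi\|$ there. Let $g$ be the matrix whose columns
$g_1,\dots,g_m$ span an equiregular horizontal subbundle, and let $\mP$ be the
Popp measure. We use only that $\mP$ has a smooth positive Lebesgue density on
$\cX$. Fix $\epsilon>0$ and probability measures $\mu_0=\rho_0\mP$ and
$\mu_f=\rho_f\mP$. The reference measure $\rR$ is the law on $C([0,1];\cX)$ of
\begin{equation}\label{eq:ref}
dX_t=b_\epsilon(X_t)\,dt+\sqrt\epsilon\,g(X_t)\,dW_t+r(X_t)\,d\eta_t
\end{equation}
with $X_0\sim\mu_0$, where
\[
b_\epsilon=\frac\epsilon2\sum_i\nabla_{g_i}g_i,\qquad
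r=\frac{gg^\top n}{\|g^\top n\|}.
\]
Here $W$ is a Brownian motion in $\R^m$, and the continuous nondecreasing
process $\eta$ starts at $0$ and grows only while $X_t\in\partial\X$. The
entropic problem is
\[
\textbf{P1}:\qquad
\inf\{\KL(\rP\|\rR):\ X_0\sim\mu_0\text{ and }X_1\sim\mu_f\text{ under }\rP\}.
\]
The control problem is
\[
\textbf{P2}:\qquad
\inf_u J(u),\qquad J(u)=\frac1{2\epsilon}\,\E\int_0^1\|u(t,X_t)\|^2dt.
\]
An admissible control is a Borel map $u:[0,1]\times\cX\to\R^m$, together with
a weak solution of
\begin{equation}\label{eq:ctl}
dX_t=\bigl(b_\epsilon(X_t)+g(X_t)u(t,X_t)\bigr)dt
+\sqrt\epsilon\,g(X_t)\,dW_t+r(X_t)\,d\eta_t
\end{equation}
such that $X_0\sim\mu_0$, $X_1\sim\mu_f$ and $J(u)<\infty$.

Reflected bridges with nondegenerate noise were studied in \cite{CH}, and
sub-Riemannian bridges without boundary in \cite{AEG}. When the two features
are combined, the difficulty lies at the boundary. The proof in \cite{Adu}
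takes from Cattiaux's work \cite{Cat}, which is based on Malliavin calculus, a
transition density $p^r$ that is smooth and positive on $\cX\times\cX$. This
allows Fortet's theorem \cite{For} and It\^o's formula to be applied on the
closed domain. Street \cite{Str} has since obtained smooth heat kernels up to
noncharacteristic boundaries by another substantial theory, that of
subelliptic boundary value problems.

Our observation is that both uses of boundary regularity can be avoided.
First, the Schr\"odinger system is solvable as soon as $\log p^r_1$ is
integrable, so it is enough to know that $p^r_1(x,y)\ge c\,\xi(y)$. This
follows from a barrier argument whose only boundary information is $p^r\ge0$.
Second, the density process of the bridge is a Brownian martingale, hence a
stochastic integral. Its integrand can be read off in the interior, because
the time spent on $\partial\X$ is zero. Thus we solve no boundary value
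problem. We do not reprove the smoothness of $p^r$ up to the boundary
\cite[Proposition~2.7]{Adu}; the theorem is obtained in full without it
(Remark~\ref{rem:same}).

The individual techniques are classical. The barrier is of Hopf type. The
solvability of the Schr\"odinger system for integrable costs is known, see
\cite{Nutz}, and Brannan and Gerolin \cite{BG} prove it by maximizing the dual
functional. We include a short proof with the same functional, in the spirit
of Csisz\'ar's parallelogram argument for the primal problem \cite{Csi}. The
form of the feedback and its verification by change of measure go back to Dai
Pra \cite{DP}. The entropy identity for P1 is used as in \cite{Adu}, and the
stopping arguments follow \cite{Leo,AEG}.

\section{Well-posedness and existence of solution}\label{sec:main}
The following hypotheses, which are those of \cite{Adu}, are in force
throughout.

\begin{assumption}\label{a:rho}
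$\rho_0$ and $\rho_f$ are continuous and positive on $\cX$.
\end{assumption}
\begin{assumption}
$g_1,\dots,g_m$ are smooth on $\cX$.
\end{assumption}
\begin{assumption}\label{a:hor}
The $g_i$ and their iterated brackets span $\R^d$ at each point of $\cX$.
\end{assumption}
\begin{assumption}\label{a:nc}
$g^\top n\neq0$ on $\partial\X$.
\end{assumption}

In particular $r$ is smooth and $r\cdot n=\|g^\top n\|>0$. Write
$\Le=\frac\epsilon2\sum_i(g_i\cdot\nabla)^2$. Its formal adjoint with respect
to $\mP$ has the form
\[
\Le^*=\mathcal A+q,\qquad \mathcal A=\Le+Y\cdot\nabla,
\]
where the vector field $Y$ and the function $q$ are smooth on $\cX$. Besides
textbook stochastic calculus, we quote three results. The first defines the
reference process, and the other two concern only the open set $\X$.

\begin{itemize}
\item[(A)] \emph{Reflected equations} \cite[Case~1, Theorem~5.1 and
Corollary~5.2]{DI}. On a smooth bounded domain, with Lipschitz coefficients
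and a smooth field $r$ satisfying $r\cdot n>0$, equation \eqref{eq:ref} has a
pathwise unique strong solution, continuous in mean square with respect to the
starting point. Hence its law is unique and it is Markov. We write $T_t(x,dy)$
for its transition function. For continuous $f$, the function $T_tf(x)$ is
continuous in $(t,x)$.

\item[(B)] \emph{H\"ormander's theorem} \cite[Theorem~1.1]{Hor}. Let $H$ be
$\Le$ or $\Le^*$ and let $I$ be an open interval. Under
Assumption~\ref{a:hor}, every distributional solution of $\partial_tv=Hv$ on
$I\times\X$ is smooth. The solutions therefore form a Fr\'echet space in both
the $L^1_{\rm loc}$ and the $C^\infty$ topology, and by the open mapping
theorem these topologies coincide.

\item[(C)] \emph{Bony's maximum principle} \cite[\S3]{Bony}. Under
Assumption~\ref{a:hor}, if a smooth $v\ge0$ satisfies
$\partial_tv\ge\mathcal Av$ on $I\times\X$ and $v(t_0,y_0)=0$, then
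$v(t_0,\cdot)$ vanishes on the connected set $\X$.
\end{itemize}

We begin with two standard facts about the reference process.

\begin{lemma}\label{lem:time}
For every initial law, the solution of \eqref{eq:ref} almost surely spends
zero Lebesgue time on $\partial\X$.
\end{lemma}
\begin{proof}
The occupation times formula for the continuous semimartingale $\xi(X)$ gives
\[
\int_0^\infty\mathbf 1_{\{\xi(X_t)=0\}}\,
\epsilon\|g^\top\nabla\xi\|^2(X_t)\,dt=0,
\]
and $g^\top\nabla\xi\ne0$ on $\partial\X$.
\end{proof}

\begin{lemma}\label{lem:back}
Let $f\ge0$ be Borel and let $I\subset(0,\infty)$ be an open interval. If
$v(t,x)=T_tf(x)$ is locally integrable on $I\times\X$, then it is finite and
smooth there, and $\partial_tv=\Le v$.
\end{lemma}
\begin{proof}
Extend the $g_i$ to compactly supported smooth fields on $\R^d$, and let $S_h$
be the semigroup of the unreflected diffusion. Fix $\psi\in C_c^\infty(\X)$
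and $w\in C_c(\R^d)$. Started in $\operatorname{supp}\psi$, the two diffusions
agree until they hit $\partial\X$. By a fourth moment bound, this happens
before time $h$ with probability $O(h^2)$, uniformly in the starting point.
Hence
\[
\int\psi\,(T_hw-w)\,d\mP=\int\psi\,(S_hw-w)\,d\mP+O(h^2)
=\int_0^h\!\!\int(\Le^*\psi)\,S_sw\,d\mP\,ds+O(h^2).
\]
The last equality is Kolmogorov's backward equation when $w$ is smooth, and
follows in general by uniform approximation.

For continuous $f$, take $w$ to be an extension of $T_tf$. Then the continuous
function $t\mapsto\int\psi\,T_tf\,d\mP$ has the continuous right derivative
$\int(\Le^*\psi)\,T_tf\,d\mP$. So $v$ is a continuous distributional solution,
and it is smooth by (B).

Also by (B), if solutions converge both pointwise and in $L^1_{\rm loc}$, then
their pointwise limit is a smooth solution. The conclusion is thus stable
under bounded pointwise limits of $f$, and holds for all bounded Borel $f$.
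The same reasoning applies to $f\wedge k\uparrow f$.
\end{proof}

The next statement is all that we need about the transition density.

\begin{proposition}\label{pro:kernel}
There is a continuous positive function $p^r_t(x,y)$ on
$(0,\infty)\times\cX\times\X$ such that $T_t(x,dy)=p^r_t(x,y)\,\mP(dy)$ for
all $t>0$ and $x\in\cX$. Moreover, for some $c>0$,
\begin{equation}\label{eq:low}
p^r_1(x,y)\ge c\,\xi(y)\qquad(x\in\cX,\ y\in\X).
\end{equation}
\end{proposition}
\begin{proof}
\emph{The density in $\X$.} Fix $x\in\cX$. By It\^o's formula, the measure
$T_t(x,dy)\,dt$ solves $\partial_tv=\Le^*v$ in distributions on
$(0,\infty)\times\X$. By (B) it has a density $p^r_t(x,y)$ there, smooth in
$(t,y)$. For $\psi\in C_c(\X)$, the identity
\[
T_t\psi(x)=\int\psi(y)\,p^r_t(x,y)\,d\mP(y)
\]
holds for almost every $t$, hence for all $t>0$ by continuity. These solutions
have mass at most one at each time. By (B) and Arzel\`a--Ascoli they form a
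relatively compact family in $C^\infty$ as $x$ varies. If $x_k\to x$, the
identity and (A) show that $p^r_\cdot(x,\cdot)$ is the only limit point of
$p^r_\cdot(x_k,\cdot)$. Thus $p^r$ is jointly continuous.

\emph{No mass on $\partial\X$.} For each $x$, Lemma~\ref{lem:time} gives
$T_t(x,\partial\X)=0$ for almost every $t$. If $x\in\X$, this function of $t$
is continuous by Lemma~\ref{lem:back}, so it vanishes for all $t>0$. If
$x\in\partial\X$, apply the Markov property at a time $s<t$ with
$T_s(x,\partial\X)=0$.

\emph{Positivity.} Put $v(t,y)=e^{t\|q\|_\infty}p^r_t(x,y)$, so that
$\partial_tv\ge\mathcal Av$. Since $p^r_t(x,\cdot)$ has mass one, (C) gives
$v>0$.

\emph{The lower bound.} Choose $\ell>0$ so small that $\{\xi\ge\ell\}$ is
nonempty and $g^\top\nabla\xi\ne0$ on the collar $\{0\le\xi\le\ell\}$. Let
$\delta>0$ be the minimum of $p^r$ on
$[\frac12,1]\times\cX\times\{\xi\ge\ell\}$, and set
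\[
w(t,y)=\delta e^{-\lambda\ell}
\bigl(e^{\lambda(\xi(y)-2\ell(1-t))}-1\bigr),\qquad \tfrac12\le t\le1 .
\]
Then $(\mathcal A-\partial_t)w$ is a positive multiple of
\[
\frac\epsilon2\lambda^2\|g^\top\nabla\xi\|^2+\lambda(\mathcal A\xi-2\ell).
\]
Fix $\lambda$, independent of $x$, so large that this is positive on the
collar. There we have $w\le0$ when $t=\frac12$ or $\xi=0$, and
$w\le\delta\le v$ when $\xi=\ell$.

Suppose $v-w$ had a negative infimum on $[\frac12,1]\times\{0<\xi\le\ell\}$.
Since $v\ge0$, the infimum would be attained at a point with $t>\frac12$ and
$0<\xi<\ell$. At that point $(\partial_t-\mathcal A)(v-w)\le0$, whereas we
have arranged that this quantity is positive. Hence
$v(1,\cdot)\ge w(1,\cdot)\ge\delta e^{-\lambda\ell}\lambda\xi$ on
$\{0<\xi\le\ell\}$. On $\{\xi\ge\ell\}$ we have $p^r_1\ge\delta$, and
\eqref{eq:low} follows.
\end{proof}

We turn to the Schr\"odinger system
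\begin{equation}\label{eq:sys}
\begin{aligned}
\phi_0(x)\int\phi_f(y)\,p^r_1(x,y)\,d\mP(y)&=1
&&\text{for $\mu_0$-a.e.\ }x,\\
\phi_f(y)\int\phi_0(x)\,p^r_1(x,y)\,d\mu_0(x)&=\rho_f(y)
&&\text{for $\mP$-a.e.\ }y.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:sys}
System \eqref{eq:sys} has a Borel solution $\phi_0,\phi_f:\cX\to(0,\infty)$.
It is unique up to null sets and the scaling $(C\phi_0,\phi_f/C)$, and it
satisfies $\log\phi_0\in L^1(\mu_0)$ and $\log\phi_f\in L^1(\mu_f)$.
\end{lemma}
\begin{proof}
Let $\nu=\mu_0\otimes\mu_f$ and $\kappa(x,y)=p^r_1(x,y)/\rho_f(y)$, and write
$(a\oplus b)(x,y)=a(x)+b(y)$. System \eqref{eq:sys} says that
$\phi_0(x)\phi_f(y)\kappa\,\nu$ has marginals $\mu_0$ and $\mu_f$. By
\eqref{eq:low},
\[
\log\xi(y)-\mathrm{const}\le\log\kappa\le\kappa .
\]
Here $\int\kappa\,d\nu=1$, and $\log\xi\in L^1(\mu_f)$ because
$\nabla\xi\neq0$ on $\partial\X$. So $\log\kappa\in L^1(\nu)$. We minimize
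\[
\Psi(w)=\int(e^w-w)\,d\nu\quad\text{over}\quad
\mathcal W=\{\log\kappa+a\oplus b:\ a\in L^1(\mu_0),\ b\in L^1(\mu_f)\}.
\]
Note that $e^w-w\ge|w|$ and $\Psi(\log\kappa)<\infty$. The identity
\[
\int\bigl(e^{w/2}-e^{w'/2}\bigr)^2d\nu
=\Psi(w)+\Psi(w')-2\Psi\Bigl(\frac{w+w'}2\Bigr)
\]
shows that $e^{w_k/2}$ is Cauchy in $L^2(\nu)$ along any minimizing sequence.
A subsequence of $w_k$ therefore converges a.e.\ to some $w$ with values in
$[-\infty,\infty)$. Fatou's lemma gives
$\int|w|\,d\nu\le\Psi(w)\le\inf_{\mathcal W}\Psi$.

The integrable function $h=w-\log\kappa$ is an a.e.\ limit of sums
$a_k\oplus b_k$. As $\nu$ is a product measure,
\[
h(x,y)=h(x,y')+h(x',y)-h(x',y')\qquad\nu\otimes\nu\text{-a.e.}
\]
Integrating in $(x',y')$ gives $h=a\oplus b$ with $a,b$ integrable. Thus $w$
lies in $\mathcal W$ and minimizes $\Psi$. Its first variation is
$\int(\alpha\oplus\beta)(e^w-1)\,d\nu=0$ for all bounded Borel $\alpha,\beta$.
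So $\pi=e^w\nu$ has marginals $\mu_0,\mu_f$, and $(\phi_0,\phi_f)=(e^a,e^b)$
solves \eqref{eq:sys}.

If $(e^\alpha\phi_0,e^\beta\phi_f)$ is any other solution, then
$e^{\alpha\oplus\beta}\pi$ has the same marginals as $\pi$. Hence
\[
\int(\arctan\alpha\oplus\arctan\beta)\,(e^{\alpha\oplus\beta}-1)\,d\pi=0.
\]
Both factors have the sign of $\alpha\oplus\beta$. So $\alpha\oplus\beta=0$
$\nu$-a.e., that is, $\alpha$ and $-\beta$ are a.e.\ equal to one constant.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~2.8]{Adu}}]\label{thm:main}
Under Assumptions \ref{a:rho}--\ref{a:nc}, system \eqref{eq:sys} has a
positive solution. For any such solution, the function
\[
\varphi_r(t,x)=T_{1-t}\phi_f(x)=\int\phi_f(y)\,p^r_{1-t}(x,y)\,d\mP(y)
\]
is smooth and positive on $(0,1)\times\X$, and
\[
u_r=\epsilon\,g^\top\nabla\log\varphi_r
\]
is an admissible and optimal control for \textup{P2}, however it is extended
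as a Borel map to $[0,1]\times\cX$. It generates the law
$\rP^\star=\phi_0(X_0)\phi_f(X_1)\rR$, as does every optimal control. This law
is the unique minimizer of \textup{P1}, and both problems have the finite value
\[
V=\int\log\phi_0\,d\mu_0+\int\log\phi_f\,d\mu_f .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sys} gives the existence of a solution and the finiteness of
$V$. Write $\Phi(X)=\phi_0(X_0)\phi_f(X_1)$. By \eqref{eq:sys}, $\rP^\star$
has end marginals $\mu_0,\mu_f$. Every $\rP$ with these marginals satisfies
$\E_\rP\log\Phi=V$, so
\[
\KL(\rP\|\rR)=\KL(\rP\|\rP^\star)+V.
\]
This settles P1.

\emph{Smoothness.} By \eqref{eq:sys} there is $x_0$ with
$T_1\phi_f(x_0)<\infty$. For $0<t<1$,
\[
\int p^r_t(x_0,z)\,\varphi_r(t,z)\,d\mP(z)=T_1\phi_f(x_0).
\]
Since $p^r$ is continuous and positive, $\varphi_r$ is locally integrable on
$(0,1)\times\X$. It is smooth there by Lemma~\ref{lem:back}, and positive
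because $\phi_f$ is.

\emph{The control $u_r$ is admissible and costs at most $V$.} Solve
\eqref{eq:ref} under a probability $\mathbb P$, in the augmented filtration
$(\mathcal F_t)$ of $X_0\sim\mu_0$ and $W$. By the Markov property,
\[
M_t:=\E_{\mathbb P}[\Phi(X)\mid\mathcal F_t]=\phi_0(X_0)\,\varphi_r(t,X_t),
\qquad M_0=1 .
\]
By martingale representation, $M$ has a continuous version. It is positive
since $M_1>0$, so $dM_t=M_t\,\theta_t\cdot dW_t$ for some $\theta$ with
$\int_0^1\|\theta_t\|^2dt<\infty$ a.s. For
$\chi\in C_c^\infty((0,1)\times\X)$, apply It\^o's formula to both sides of
\[
\chi(t,X_t)\,M_t=\phi_0(X_0)\,(\chi\varphi_r)(t,X_t).
\]
Comparing the $dW$ terms gives $\theta_t=u_r(t,X_t)/\sqrt\epsilon$ almost
everywhere on $\{\chi(t,X_t)\ne0\}$. Countably many sets $\{\chi\ne0\}$ cover
$(0,1)\times\X$. By Lemma~\ref{lem:time}, the equality therefore holds
$dt\otimes d\mathbb P$-a.e.

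Under $\mathbb Q=M_1\mathbb P$, Girsanov's theorem makes
$\widetilde W=W-\int_0^\cdot\theta_t\,dt$ a Brownian motion. So $X$ solves
\eqref{eq:ctl} with control $u_r$ and noise $\widetilde W$, and its law is
$\rP^\star$. Let
\begin{equation}\label{eq:tau}
\tau_k=1\wedge\inf\Bigl\{t:\int_0^t\|\theta_s\|^2ds\ge k\Bigr\}.
\end{equation}
Since $d\log M_t=\theta_t\cdot d\widetilde W_t+\frac12\|\theta_t\|^2dt$, the
conditional Jensen inequality gives
\[
\frac12\,\E_{\mathbb Q}\int_0^{\tau_k}\|\theta_t\|^2dt
=\E_{\mathbb P}[M_{\tau_k}\log M_{\tau_k}]
\le\E_{\mathbb P}[M_1\log M_1]=V .
\]
Letting $k\to\infty$ yields $J(u_r)\le V$.

\emph{Every admissible control costs at least $V$.} Now let $(X,W)$ solve
\eqref{eq:ctl} under some probability $\mathbb Q$, for an admissible $u$. Put
$\theta_t=u(t,X_t)/\sqrt\epsilon$, define $\tau_k$ by \eqref{eq:tau}, and set
\[
Z_t=\exp\Bigl(-\int_0^t\theta_s\cdot dW_s
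-\frac12\int_0^t\|\theta_s\|^2ds\Bigr).
\]
Let $X^k$ follow $X$ until $\tau_k$ and the uncontrolled equation afterwards.
It solves \eqref{eq:ref} with noise
$W+\int_0^{\cdot\wedge\tau_k}\theta_s\,ds$, which is a Brownian motion under
$Z_{\tau_k}\mathbb Q$. By (A), its law under that measure is $\rR$. For any
measurable path functional $F\ge0$,
\[
\E_{\rP^\star}F=\E_{\mathbb Q}\bigl[Z_{\tau_k}(\Phi F)(X^k)\bigr]
\ge\E_{\mathbb Q}\bigl[Z_1(\Phi F)(X);\ \tau_k=1\bigr]
\ \uparrow\ \E_{\mathbb Q}\bigl[Z_1(\Phi F)(X)\bigr].
\]
Take $F=1$ and apply Jensen's inequality:
\[
0\ge\log\E_{\mathbb Q}[Z_1\Phi(X)]
\ge\E_{\mathbb Q}[\log Z_1+\log\Phi(X)]=V-J(u).
\]
So $u_r$ is optimal. If $J(u)=V$, equality forces $Z_1\Phi(X)=1$ a.s. Then
$\E_{\mathbb Q}F(X)\le\E_{\rP^\star}F$ for all $F\ge0$, so $X$ has law
$\rP^\star$.
\end{proof}

\begin{remark}\label{rem:same}
The density used in \cite{Adu} is continuous in $y$, so it equals ours for all
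$t>0$, $x\in\cX$ and $y\in\X$. As $\mP(\partial\X)=0$, system \eqref{eq:sys},
the function $\varphi_r$ and the control $u_r$ are exactly those of
\cite[Theorem~2.8]{Adu}. If one also invokes the continuity and positivity of
$p^r_1$ on $\cX\times\cX$, then \eqref{eq:sys} shows directly that $\phi_0$
and $\phi_f$ have continuous positive versions on $\cX$.
\end{remark}

\section{Convex Eulerian formulation}
We record a consequence for the Eulerian problem of \cite[\S3]{Adu}. As in
that section, a regular solution of the Schr\"odinger system is now a
hypothesis.

Call $\zeta\in C([0,1]\times\cX)\cap C^{1,2}((0,1)\times\cX)$ a test function
if $r\cdot\nabla\zeta=0$ on $(0,1)\times\partial\X$. A pair $(\rho,j)$ is
feasible if $\rho(t,\cdot)\mP$ is a weakly continuous curve of probability
measures from $\mu_0$ to $\mu_f$, the field $j$ is integrable, and
\begin{equation}\label{eq:weak}
\Bigl[\int\zeta\rho\,d\mP\Bigr]_{t_0}^{t_1}
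=\int_{t_0}^{t_1}\!\!\int\bigl(\rho\,(\partial_t+\Le)\zeta
+j\cdot g^\top\nabla\zeta\bigr)\,d\mP\,dt
\end{equation}
for all test functions and all $0<t_0<t_1<1$. Let $\Lambda$ consist of the
test functions satisfying
$(\partial_t+\Le)\lambda+\frac12\|g^\top\nabla\lambda\|^2\le0$, and put
\[
\mathcal J(\rho,j)=\int_0^1\!\!\int\frac{\|j\|^2}{2\rho}\,d\mP\,dt,\qquad
\mathcal D(\lambda)=\int\lambda(1,\cdot)\,d\mu_f-\int\lambda(0,\cdot)\,d\mu_0 .
\]

\begin{corollary}
Suppose that $\varphi$ is a positive test function with
$\varphi(t,\cdot)=T_{1-t}\varphi(1,\cdot)$, that
$\hat\varphi(t,y)=\int\hat\varphi(0,x)\,p^r_t(x,y)\,d\mP(x)$ for $t>0$, and
that $\varphi\hat\varphi$ equals $\rho_0$ at $t=0$ and $\rho_f$ at $t=1$. Then
\[
\min\mathcal J=\max_\Lambda\mathcal D=\epsilon V .
\]
The extrema are attained at
$(\rho^\star,j^\star)=(\varphi\hat\varphi,\,
\epsilon\hat\varphi\,g^\top\nabla\varphi)$ and
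$\lambda^\star=\epsilon\log\varphi$. No other minimizer of $\mathcal J$ is of
the form $(\rho,\rho u)$ with $u$ admissible and $\rho$ the density of the
controlled process.
\end{corollary}
\begin{proof}
The pair $(1/\varphi(0,\cdot),\varphi(1,\cdot))$ solves \eqref{eq:sys}, so
Theorem~\ref{thm:main} applies with $\varphi_r=\varphi$. By the Markov
property, $X_t$ has density $\rho^\star(t,\cdot)$ under $\rP^\star$. Since
$j^\star=\rho^\star u_r$, It\^o's formula for \eqref{eq:ctl} shows that
$(\rho^\star,j^\star)$ is feasible, and its cost is
$\epsilon J(u_r)=\epsilon V$. Lemma~\ref{lem:back} and the chain rule give
$\lambda^\star\in\Lambda$, and $\mathcal D(\lambda^\star)=\epsilon V$ by the
definition of $V$.

For $\zeta=\lambda\in\Lambda$, the integrand in \eqref{eq:weak} is at most
\[
j\cdot g^\top\nabla\lambda-\frac\rho2\|g^\top\nabla\lambda\|^2
\le\frac{\|j\|^2}{2\rho}.
\]
Hence $\mathcal D\le\mathcal J$, which proves the duality. For a minimizer,
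equality with $\lambda=\lambda^\star$ forces $j=\rho u_r$. If it comes from an
admissible control, then $\rho=\rho^\star$ by Theorem~\ref{thm:main}.
\end{proof}

This is the duality of \cite[Theorem~3.1]{Adu}, with dual variables taken
among the test functions. That separate result also asserts uniqueness among
all feasible pairs, by appeal to uniqueness for the forward equation. We do
not reprove that assertion.

\section{Conclusion}
On a noncharacteristic domain with bracket-generating fields, the optimal
feedback of the reflected bridge follows from interior regularity and the
bound \eqref{eq:low}. Section~\ref{sec:main} did not use that $r$ is
horizontal, nor that $\mu_0$ has a density. With the same assumptions on $\X$
and $g$, Theorem~\ref{thm:main} therefore holds for any smooth reflection field
with $r\cdot n>0$, any initial law on $\cX$, and any bounded positive Borel
density $\rho_f$. Once such a field is given, Assumption~\ref{a:nc} enters only
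in Lemma~\ref{lem:time} and in the barrier. These are the two steps that an
extension to characteristic boundaries would have to replace.

\end{document}
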